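# Inference in long hybrid SMART-MRT designs with bounded outcomes: finite-sample coverage and a sharp threshold for Wald-length intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hybrid SMART-MRT randomizes each of $n$ participants up to twice among slowly adapted interventions and $T$ times among digital ones. Li, Nahum-Shani and Dempsey (2026) defined the marginal and synergistic effects of this design and based inference on a normal limit with $T$ fixed. We construct confidence limits for the same effects with guaranteed coverage for all $n$ and $T$. The guarantee needs independent and identically distributed participants, bounded outcomes, and known randomization probabilities bounded away from zero. Temporal dependence is unrestricted. Under Lindeberg, stability and nuisance-consistency conditions, and for any growth of $T$, we find the smallest effect that a uniformly valid procedure can detect, including the asymptotic constant. It depends on the variance and on a second quantity, the exposure, which measures how far participants of an unobserved type could move the effect. In a balanced design with fair binary outcomes, a uniformly valid 97.5% limit for the synergy coefficient can match the efficient Wald limit if and only if $\limsup T/n$ is at most an explicit constant, approximately $0.183$.

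## 1. Introduction

Many behavioral interventions combine human support, which is adjusted every few weeks, with digital support, which may be adjusted several times a day. The first kind is studied with a sequential multiple assignment randomized trial (SMART) and the second with a micro-randomized trial (MRT). A hybrid SMART-MRT runs both on the same participants, so it can show whether one component changes the effect of the other.

In such a trial the number $T$ of decision points can be comparable to the number $n$ of participants. A contrast between digital interventions averages over many randomizations of each person, so its standard error can be of order $(nT)^{-1/2}$. A type of participant with frequency $1/n$ may be absent from the sample and still move the population effect by order $1/n$. These two uncertainties have the same size when $T\asymp n$, and a fixed-$T$ normal limit accounts only for the first.

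### 1.1 The Hybrid Estimator and Existing Results

Li, Nahum-Shani and Dempsey (2026), cited below as LND, describe the effects through coefficients $(\beta,\eta,\gamma)$. Their two-step estimator combines weighted and centered least squares (Boruvka et al., 2018) with weighting and replication (Nahum-Shani et al., 2012). Their main result, the proposition in their Section 3.2, asserts consistency and asymptotic normality for fixed $T$.

Augmented weighting is the standard way to gain efficiency in sequential trials (Robins, Rotnitzky and Zhao, 1994; Murphy, van der Laan and Robins, 2001). For MRTs, Cheng, Bell and Qian (2026) obtain an efficiency bound for fixed $T$ under working assumptions on temporal dependence. Waudby-Smith et al. (2022) and Sandoval et al. (2026) give nonasymptotic intervals when each unit receives one treatment.

For the mean of a fixed bounded distribution, finite-sample coverage is compatible with asymptotic Wald length (Romano and Wolf, 2000; Austern and Mackey, 2022; Martinez-Taboada and Ramdas, 2026). Vlassis and Thomas (2026) proved that the interval of Gaffke (2005) is valid. Ming et al. (2026) showed that, at each fixed distribution, it is efficient on the Gaussian, moderate-deviation and large-deviation scales. Those efficiency results do not cover a variance that shrinks like $1/n$.

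Three problems therefore remain for hybrid designs:

1. The available coverage statement is asymptotic, for one law and one horizon.
2. The best possible precision is unknown when $T$ grows.
3. The second step of the LND estimator can be inconsistent when randomization depends on an effect moderator (Example 1).

### 1.2 Our Contributions

First, for bounded outcomes, we give a confidence limit that is valid for every $n$ and $T$, however poorly the nuisance functions are fitted (Theorem 2). An augmented score can have a range that grows with $T$. We replace the range by a participant-specific floor computed from the design.

Second, under the conditions of Section 3.3, we determine the optimal precision for arbitrary $T=T_n$ (Theorem 3). The lower bound applies to all uniformly valid procedures, including those that exploit the LND mean model.

Third, under the same conditions, we obtain a criterion for Wald length to be attainable (Corollary 4). We verify the conditions for a class of laws in a balanced design, where the criterion becomes a threshold on $T/n$ (Theorem 6). With fair binary outcomes and $T$ proportional to $n$, our margin of error is asymptotically smaller than that of Gaffke's limit, even when the latter is given the true efficient scores.

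Fourth, for fixed $T$ and bounded outcomes, the procedure is unbiased and semiparametrically efficient, and its finite-sample coverage costs no length to first order (Corollary 5). The point estimator uses standard augmentation. The new results are the confidence limit, the lower bound and the threshold.

Section 2 sets up the design and estimands, and Section 3 states the method and main results. Section 4 treats eligibility, Section 5 the balanced design, and Section 6 the limitations. Proofs are in the appendices.

## 2. Preliminaries

### 2.1 Study Design and Notation

A participant receives a first-stage intervention $Z_1$. Once response status $R$ is known, a second-stage intervention $Z_2$ is assigned. At times $t=1,\dots,T$, a fast intervention $A_t\in\{0,1\}$ is drawn with probability $p_t(a\mid H_t)$, where $H_t$ is everything recorded before $A_t$. The proximal outcome $Y_{t+1}$ follows.

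List all slow and fast assignments in time order as $B_1,\dots,B_J$, and write the record as
$$O=(O_0,B_1,O_1,\dots,B_J,O_J).$$
Each $O_j$ ranges over a Borel subset of a Euclidean space. If $B_j=A_t$, this set is the product of the range of $Y_{t+1}$ and a covariate space.

Let $\mathcal H_j$ be generated by the data preceding $B_j$, and let $\mathcal G_j=\mathcal H_j\vee\sigma(B_j)$ and $\mathcal H_{J+1}=\sigma(O)$. We add a constant $B_0$, with $\mathcal H_0=\mathcal G_0$ trivial. A symbol such as $q_j(b)$ denotes a function of $b$ and of the data preceding $B_j$. The randomization probabilities are $\pi_j(b)$. Sums, maxima and minima over $b$ run over the finitely many values with $\pi_j(b)>0$.

### 2.2 Potential outcomes and dynamic treatment regimes

Let $\mathcal D$ be the finite set of regimes $\bar d=(d_1,d_2)$ embedded in the SMART. Following LND, $Y_{t+1}(\bar d,\bar A_t)$ is the outcome under regime $\bar d$ with the fast interventions randomized as in the trial. In $Y_{t+1}(\bar d,(\bar A_{t-1},a))$, the last of them is set to $a$.

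**Assumption 1 (Design).** Participants are independent and identically distributed. Consistency and sequential ignorability hold. The $\pi_j$ are known at every history. They give positive probability to both values of $A_t$ and to the assignments that the regimes prescribe.

Let $W_t^{\bar d}$ be the product, over the slow assignments made before $A_t$, of the indicator of agreement with $\bar d$ divided by the assignment probability.

### 2.3 Causal Estimands

Inverse probability weighting identifies
$$
\begin{aligned}
\mu_t(\bar d,a)&:=E\,Y_{t+1}(\bar d,(\bar A_{t-1},a))=E\Big[W_t^{\bar d}\,\frac{1\{A_t=a\}}{p_t(a\mid H_t)}\,Y_{t+1}\Big],\\
\mu_t(\bar d,\bullet)&:=E\,Y_{t+1}(\bar d,\bar A_t)=E\big[W_t^{\bar d}\,Y_{t+1}\big].
\end{aligned}\tag{1}
$$
Stack the $3T|\mathcal D|$ weighted outcomes in (1) into a vector $\mathbf S$. Put $\mu(P)=E_P\mathbf S$ and $S_w=w^\top\mathbf S$. Let $\mathcal P$ be the set of all laws of $O$ with the given $\pi_j$ under which $\mathbf S$ is square integrable.

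The target is a linear functional $\psi(P)=w_0^\top\mu(P)$. This includes the population versions of the four LND effects: contrasts of regimes at a fixed or averaged fast intervention, and contrasts of fast interventions at a fixed or averaged regime.

## 3. Estimation and Inference

### 3.1 Modeling Assumptions

Equations (8) and (12) of LND specify
$$\mu_t(\bar d,a)=(a-\rho)f_t(\bar d)^\top\beta+m_t(\bar d)^\top\eta,\qquad \mu_t(\bar d,\bullet)=m_t(\bar d)^\top\gamma.\tag{2}$$
With a full-rank design matrix, least squares expresses any linear combination of $(\beta,\eta,\gamma)$ as $w_0^\top\mu$.

For a linear subspace $\mathcal V$, define
$$\mathcal M=\{P\in\mathcal P:\mu(P)\in\mathcal V\},\qquad \mathcal W=w_0+\mathcal V^\perp .$$
Then $E_PS_w=\psi(P)$ for all $P\in\mathcal M$ and $w\in\mathcal W$. To impose (2), take $\mathcal V$ to be the span of its design matrix. To use (2) only as a working model, take $\mathcal V$ to be the whole space, so that $\mathcal W=\{w_0\}$.

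**Example 1.** LND estimate $\gamma$ by regressing the fitted values $(A_t-\rho)f_t^\top\hat\beta+m_t^\top\hat\eta$ on $m_t$. Let the covariates $X_t$ be fair signs, each independent of the past, and set
$$p_t(1\mid H_t)=\tfrac12+\tfrac14X_t,\qquad Y_{t+1}=\tfrac12+Z_1X_t\big(A_t-\tfrac12\big),\qquad Z_1\in\{-1,1\}.$$
Then $\mu_t(\bar d,a)=1/2$ and $\mu_t(\bar d,\bullet)=1/2+d_1/4$. Model (2) holds with $f_t=m_t=(1,d_1)^\top$, $\beta=0$, $\eta=(1/2,0)^\top$ and $\gamma=(1/2,1/4)^\top$.

The regression gives $\hat\gamma=\hat\eta+O_P(|\hat\beta|)$. If $(\hat\beta,\hat\eta)$ is consistent, then $\hat\gamma\to\eta\ne\gamma$. The two parts of the LND proposition therefore cannot both hold in this design. We estimate $\gamma$ through the second line of (1).

### 3.2 Estimation and Inference

Set aside $n_0$ participants for training and use the other $n$ for inference.

**Step 1: Scores.** From the training sample, choose $\hat w\in\mathcal W$ and square-integrable functions $\hat q_j(b)$, intended as regressions of $S_{\hat w}$ on the past and $B_j=b$. Write $\pi_j\hat q_j=\sum_b\pi_j(b)\hat q_j(b)$. Define $\hat M_0=0$ and
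$$\hat M_j(b)=\sum_{1\le k<j}\{\hat q_k(B_k)-\pi_k\hat q_k\}+\hat q_j(b)-\pi_j\hat q_j,\qquad \hat\phi=S_{\hat w}-\hat M_J(B_J).\tag{3}$$
The estimator and its scale are
$$\hat\psi=\frac1n\sum_{i=1}^n\hat\phi_i,\qquad \hat v^2=\sum_{i=1}^n(\hat\phi_i-\hat\psi)^2.$$

Nontrivial finite-sample coverage is impossible without some restriction on tails (Bahadur and Savage, 1956). Step 2 uses the following one.

**Assumption 2 (Boundedness).** The outcome range is $[0,1]$. Every nonzero $\pi_j(b)$ is at least a fixed $\epsilon_0>0$. Each fitted $\hat q_j$ is a bounded function.

**Step 2: Floors and confidence limits.** For a weight $w$, define worst-case values by backward recursion:
$$\underline Q^w_J(b)=\inf_{o_J}S_w,\qquad \underline Q^w_j(b)=\inf_{o_j}\sum_{b'}\pi_{j+1}(b')\,\underline Q^w_{j+1}(b').\tag{4}$$
Each infimum holds the past and $B_j=b$ fixed. These functions do not depend on the unknown law. A participant's *floor* is
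$$F=\min_{0\le j\le J}\ \min_b\ \{\underline Q^{\hat w}_j(b)-\hat M_j(b)\}.$$

Fix $\alpha\in(0,1)$ and an integer $K\ge6/\alpha$. In terms of increasing order statistics, put
$$\hat r=\hat\psi-F_{(1)},\qquad D=\hat\phi_{(n)}-\hat\phi_{(1)}+F_{(6K)}-F_{(1)}.$$
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density, and let $z_a=\Phi^{-1}(1-a)$. For $v,r\ge0$, define
$$\Gamma_\alpha(v,r)=\sup_{\alpha\le a<1}\{v z_a+r\log(a/\alpha)\}.\tag{5}$$
The lower confidence limit is
$$L=\hat\psi-\frac1n\Big\{\Gamma_{\alpha-5/K}(\hat v,\hat r)+\frac{\hat v+\hat r}{K}+10K^3D\Big\},\tag{6}$$
with $L=-\infty$ if $n<6K$. An upper limit comes from applying the construction to $-\psi$.

**Remark 1 (Interpretation).** A type with frequency $m/n$ is absent from the sample with probability about $e^{-m}$, as in the "rule of three" (Hanley and Lippman-Hand, 1983). If it lowers the effect by $rm/n$, the normal part of the error can be given probability $a=\alpha e^m$. Formula (5) takes the worst $m$.

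**Remark 2 (Computation).** Suppose $w$ involves only the first line of (1). The worst-case contribution of a future time $t$ is then $\sum_a\min\{0,\sum_{\bar d}W_t^{\bar d}w_t(\bar d,a)\}$, in which the fast probabilities have canceled. If $R$ is treated as an unrestricted coordinate of the record, (4) reduces to a recursion on the finite tree of slow assignments. Treating $R$ this way enlarges the model and so preserves coverage.

### 3.3 Main Results

For a law $P$ and a weight $w$, let $Q^w_j(b)=E_P[S_w\mid\mathcal H_j,B_j=b]$. Let $\phi_w$ be the score (3) built from $w$ and these true regressions, and let $\sigma^2(w)=\operatorname{Var}\phi_w$. The *exposure*
$$G_w=\max_{0\le j\le J}\max_b\{Q^w_j(b)-\underline Q^w_j(b)\}$$
is the largest expected loss from switching a participant to the worst possible future. Define
$$v_n(w)=\sqrt n\,\sigma(w),\qquad r_n(w)=\inf\{x:P(G_w>x)\le1/n\}.$$

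In asymptotic statements, $n\to\infty$ and $n_0=o(n)$. The horizon, design, model, target and law $P_n\in\mathcal M$ may all depend on $n$. For a sequence $w_n\in\mathcal W$, we write $\sigma_n,v_n,r_n$ for the quantities at $w_n$, and put $s_n=v_n+r_n$. The norm $\|\cdot\|$ is that of $L_2(P_n)$, with the training sample held fixed. The norm $\|\cdot\|_\infty$ is the supremum over all possible records.

**Assumption 3.** We have $\sigma_n>0$, and the following hold for every $\epsilon>0$.

- (a) *Lindeberg condition:* $\|(\phi_{w_n}-\psi)1\{|\phi_{w_n}-\psi|>\epsilon v_n\}\|=o(\sigma_n)$.
- (b) *Stability:* $nP_n(G_{w_n}>r_n+\epsilon s_n)\to0$ and $nP_n(G_{w_n}>r_n-\epsilon s_n)\to\infty$.

**Assumption 4 (Nuisance consistency).** $\|\hat\phi-\phi_{w_n}\|=o_P(\sigma_n)$ and $\|S_{\hat w}-S_{w_n}\|_\infty=o_P(s_n)$.

Bounded kurtosis implies 3(a). Condition 3(b) says that the largest exposure in the sample is $r_n+o_P(s_n)$. It holds if $\|S_{w_n}\|_\infty=o(v_n)$, or if $G_{w_n}$ attains its essential supremum with probability bounded away from zero.

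We first record the behavior of the point estimator. This result needs neither bounded outcomes nor correct regressions.

**Proposition 1.** *Suppose Assumption 1 holds and $P_n\in\mathcal M$.*

1. *Given the training sample, $\hat\psi$ is unbiased. Let $\phi^\circ$ be a score (3) built from nonrandom inputs, with standard deviation $\sigma_\circ>0$. Suppose it satisfies the Lindeberg condition and $\|\hat\phi-\phi^\circ\|=o_P(\sigma_\circ)$. Then, for any $T_n$,*
$$n(\hat\psi-\psi)=\sum_i(\phi_i^\circ-\psi)+o_P(\sqrt n\sigma_\circ),\qquad \frac{\hat v}{\sqrt n\sigma_\circ}\xrightarrow{P}1,\qquad \frac{n(\hat\psi-\psi)}{\hat v}\xrightarrow{d}N(0,1).$$
2. *For fixed $T$ and $P$, no regular estimator in $\mathcal M$ has asymptotic variance below $\sigma_*^2=\min_{w\in\mathcal W}\sigma^2(w)$.*

For fixed $T$, applying the expansion to each coordinate gives joint normality for $(\beta,\eta,\gamma)$. The next two theorems are the main results.

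**Theorem 2 (Coverage and length).** *Suppose Assumptions 1 and 2 hold.*

1. *For every $n$, $T$ and $P\in\mathcal M$, and every output of the training step, $P\{L>\psi(P)\}\le\alpha$.*
2. *If $n\ge6K$, then, given the training sample,*
$$E(\hat\psi-L)\le C\Big\{\frac{\|\hat\phi-\psi\|}{\sqrt n}+\frac{\|S_{\hat w}\|_\infty}{n}\Big\},$$
*where $C$ depends only on $\alpha$, $K$ and $\epsilon_0$.*
3. *Under Assumptions 3 and 4,*
$$n(\hat\psi-L)=\Gamma_\alpha(v_n,r_n)+o_P(s_n)\tag{7}$$
*whenever $K\to\infty$, $6K\le n$ and $K^3D=o_P(s_n)$. For any given sequence satisfying the assumptions, these requirements hold if $K$ grows slowly enough.*

Call a sequence of lower limits $L_n'$ *honest at level $\alpha$* if
$$\limsup_n\ \sup_{P\in\mathcal M}P\{L_n'>\psi(P)\}\le\alpha.$$
Such a limit may use all $n+n_0$ records and external randomization. As in Armstrong and Kolesár (2018), we compare limits through a quantile of $\psi-L_n'$. Its $\omega$-quantile is the distance from a null value at which the associated test reaches power $\omega$. For $\alpha<\omega<1$, define
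$$\Delta_{\alpha,\omega}(v,r)=\max_{\alpha\le a\le\omega}\{v(z_a-z_\omega)+r\log(a/\alpha)\},\qquad \Delta_n^*=\inf_{w\in\mathcal W}\Delta_{\alpha,\omega}(v_n(w),r_n(w)).$$

**Theorem 3 (Optimal precision).** *Suppose Assumptions 1 and 2 hold, $\mathcal V$ contains the constant vector, and Assumption 3 holds for every sequence $w_n\in\mathcal W$. Fix $\epsilon\in(0,1)$.*

1. *Every limit that is honest at level $\alpha$ satisfies*
$$\limsup_n P_n\{n(\psi-L_n')<(1-\epsilon)\Delta_n^*\}<\omega.$$
2. *Let $w_n$ attain $\Delta_n^*$ up to a factor $1+o(1)$, and let Assumption 4 hold for it. There is a limit $\tilde L$ with coverage at least $1-\alpha$ for every $n$ and every $P\in\mathcal M$ such that*
$$\liminf_n P_n\{n(\psi-\tilde L)<(1+\epsilon)\Delta_n^*\}\ge\omega.$$
*If $r_n/v_n\le\omega/\varphi(z_\omega)$, one can take $\tilde L=L$, with $K$ as in Theorem 2(3). Otherwise $\tilde L$ is a randomized version of $L$, tuned to $\omega$ and $r_n/v_n$.*

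At 80% power, no randomization is needed when $r_n/v_n\le2.85$. The gain from randomization beyond that point is the one familiar from discrete data (Stevens, 1950). Among limits whose margin $\hat\psi-L_n'$ is asymptotically nonrandom, the next result shows when (7) is optimal at every ratio $r_n/v_n$.

**Corollary 4 (Threshold).** *Assume the hypotheses of Theorem 3. Let Assumption 4 hold for a sequence $w_n$ with*
$$\inf_{w\in\mathcal W}v_n(w)=v_n-o(s_n),\qquad \inf_{w\in\mathcal W}r_n(w)=r_n-o(s_n).\tag{8}$$
*Condition (8) is automatic when no mean model is imposed.*

1. *If an honest limit satisfies $n(\hat\psi-L_n')\le c_n+o_P(s_n)$ for constants $c_n$, then $c_n\ge\Gamma_\alpha(v_n,r_n)-o(s_n)$.*
2. *An honest limit with $n(\hat\psi-L_n')\le z_\alpha v_n+o_P(v_n)$ exists if and only if*
$$\limsup_n\frac{r_n}{v_n}\le\lambda_\alpha:=\frac{\alpha}{\varphi(z_\alpha)}.$$

For a fixed horizon, Assumptions 3 and 4 can be dropped.

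**Corollary 5 (Fixed horizon).** *Suppose Assumptions 1 and 2 hold, with $T$ and $P\in\mathcal M$ fixed and $\sigma_*>0$. Take $n_0=\lceil\sqrt n\rceil$, $K=\lceil6/\alpha+n^{1/7}\rceil$ and the training step of Appendix E. Then*
$$\sqrt n(\hat\psi-\psi)\xrightarrow{d}N(0,\sigma_*^2),\qquad L=\hat\psi-z_\alpha\sigma_*/\sqrt n+o_P(n^{-1/2}),$$
*and $L$ has coverage at least $1-\alpha$ at every $n$.*

## 4. Eligibility

Let $I_t\in\{0,1\}$ indicate eligibility for a fast intervention, with $p_t(0\mid H_t)=1$ when $I_t=0$. The LND effects that average over eligibility set $A_t=aI_t$. To cover them, replace the fast weight in (1) by $1\{A_t=aI_t\}/p_t(A_t\mid H_t)$, and require positivity only when $I_t=1$.

The general proofs use the form of $\mathbf S$ in only one way. Each coordinate is an outcome times a known weight that has mean one, is determined before that outcome, and is bounded under Assumption 2. Hence all results of Section 3.3 remain true.

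They also cover a second stage that begins at a participant-specific time, as in the M-Bridge study analyzed by LND. Insert a slow assignment before every decision point, with a degenerate $\pi_j$ unless the participant switches then.

## 5. Application to a Balanced Design

### 5.1 Study Design and Question

Let $Z_1$ be a fair sign. Let $Z_2$ be a fair sign for nonresponders and $0$ for responders, with $R$ an unrestricted binary coordinate of the record. Take $p_t=1/2$, and let each stage contain at least one decision point.

We use the model of LND's equation (13). This is (2) with $\rho=1/2$ and $f_t=m_t=(1,d_1,\delta_td_2,\delta_td_1d_2)^\top$, where $\delta_t$ indicates the second stage. The target $\psi=\beta_1$ measures synergy between the first-stage and fast interventions. Least squares gives
$$S_{w_0}=\frac2T\sum_{t=1}^Te_tY_{t+1},\qquad e_t=Z_1(2A_t-1).$$

Coverage is required over the whole model. We evaluate length at laws with outcomes in $[0,1]$ that satisfy
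$$
\begin{aligned}
E[Y_{t+1}\mid H_t,A_t]&=y(Z_1,A_t):=\eta_0+\eta_1Z_1+(A_t-\tfrac12)(\beta_0+\beta_1Z_1),\\
\operatorname{Var}(Y_{t+1}\mid H_t,A_t)&=\varsigma^2>0,\qquad P(R=1\mid\text{all earlier data})=\varrho_{Z_1}\in(0,1),
\end{aligned}\tag{9}
$$
with constants that do not depend on $n$.

Take $\hat w=w_0$, and choose $n_0$ and $K$ as in Corollary 5. Estimate the four values of $y$ by training averages pooled over time. Let $\hat q_j$ be $Q_j^{w_0}$ with these estimates substituted for $y$.

### 5.2 Results

**Theorem 6.** *Under (9), let $T=T_n$ be arbitrary and put $r^*=1+\beta_1+|\beta_0|$. All hypotheses of Theorem 3 and Corollary 4 hold, and*
$$n(\hat\psi-L)=\Gamma_\alpha\big(2\varsigma\sqrt{n/T},\,r^*\big)+o_P\big(1+\sqrt{n/T}\big).$$
*An honest lower limit with the efficient Wald margin, in the sense of Corollary 4(2), exists if and only if*
$$\limsup_n T_n/n\le(2\varsigma\lambda_\alpha/r^*)^2.$$

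For fair binary outcomes, $\varsigma=1/2$ and $r^*=1$. At $\alpha=0.025$ the threshold is $\lambda_\alpha^2\approx0.183$, or about 5.5 participants per decision point.

In this case $\phi_{w_0}\in[-1,1]$, so Gaffke's limit can be applied to the true efficient scores. If $T/n\to\kappa<\infty$, its margin in standard errors tends to the upper $\alpha$-quantile of $N+\sqrt\kappa\,\mathcal E$. Here $N$ is standard normal and $\mathcal E$ is an independent unit exponential. This quantile exceeds $\Gamma_\alpha(1,\sqrt\kappa)$ for every $\kappa>0$ (Appendix E).

*Table 1. Limiting margins in efficient standard errors, for fair binary outcomes and $\alpha=0.025$. Entries are numerical values of the two formulas.*

| $\lim T/n$ | 0 | 0.183 | 0.5 | 1 | 4 |
|---|---|---|---|---|---|
| Limit (6) | 1.96 | 1.96 | 2.31 | 3.03 | 6.14 |
| Gaffke's limit with true scores | 1.96 | 2.62 | 3.31 | 4.19 | 7.63 |

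Corollary 4(1) also quantifies the failure of the nominal 97.5% Wald limit $\hat\psi-z_{0.025}\hat v/n$ within the LND model. Since $\Gamma_{0.07}(1,1)>1.99$, its worst-case error has limit superior above $0.07$ when $T=n$. If $T/n\to\infty$, it is honest at no level below one.

## 6. Discussion

In long hybrid trials, the efficient variance alone does not determine how precisely an effect can be bounded. Under our conditions, the variance and the exposure determine it together. In the setting of Corollary 4, exposure costs nothing to first order until $r_n/v_n$ exceeds $\lambda_\alpha$.

The results have several limitations. The constant $10K^3$ in (6) is chosen to keep the proof short, and it makes (6) uninformative at usual trial sizes. Its role is to establish what is asymptotically attainable. Lemma A.3 supplies a more practical valid limit, for which we claim no optimality. Choose $x\le\underline Q_0^{\hat w}$ from the training data, and replace $\hat\phi$ by $x$ whenever $F<x$. The resulting variable is at least $x$ and has mean at most $\psi$, so any valid lower limit for its mean is valid for $\psi$.

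For growing $T$, Assumption 4 is a real restriction, which we have verified only under (9). It affects length but not coverage. We do not determine the optimal constant when Assumption 3 fails. Models conditional on baseline covariates, distal outcomes and missing data are not treated.

## Appendix A. Preliminary Lemmas

Under Assumption 2, the functions in (4) are lower semianalytic, and the infima admit universally measurable $\epsilon$-minimizers (Bertsekas and Shreve, 1978, Propositions 7.47 and 7.50). We work with completed $\sigma$-fields.

A law has the prescribed randomization probabilities exactly when it gives integral zero to $(1\{B_j=b\}-\pi_j(b))h$ for all $j$, $b$ and bounded $\mathcal H_j$-measurable $h$. These *design constraints* are linear in the law.

Let $\mathcal T$ be the space of mean-zero $g\in L_2(P)$ with $E[g\mid\mathcal G_j]=E[g\mid\mathcal H_j]$ for all $j$. The orthogonal projection onto $\mathcal T$ is
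$$\Pi\xi=\sum_{j=0}^J\{E[\xi\mid\mathcal H_{j+1}]-E[\xi\mid\mathcal G_j]\}.$$
Telescoping gives $\Pi S_w=\phi_w-ES_w$. Every augmentation in (3) has mean zero and is orthogonal to $\mathcal T$. For $g\in\mathcal T$, the signed measure $gP$ satisfies the design constraints.

The first lemma uses the classical stopping-time truncation of a martingale. Its constants do not depend on $J$.

**Lemma A.1.** *Let $\xi\in\mathcal T$, $a>0$ and $e=\|\xi1\{|\xi|>a\}\|$. There is $g\in\mathcal T$ with $|g|\le4a$ and $\|g-\xi\|\le3e$.*

*Proof.* Put $\xi'=\xi1\{|\xi|\le a\}$ and $\zeta=\Pi\xi'$. Then $\xi-\zeta=\Pi(\xi-\xi')$ and $\zeta-\xi'=(I-\Pi)(\xi-\xi')$ both have norm at most $e$.

The martingale $\zeta_j=E[\zeta\mid\mathcal H_j]$ starts at zero. Its increments are $E[\xi'\mid\mathcal H_{j+1}]-E[\xi'\mid\mathcal G_j]$, which are bounded by $2a$. Stop it at the first time $\tau$ with $|\zeta_\tau|>2a$, and let $g$ be the stopped terminal value. Then $g\in\mathcal T$ and $|g|\le4a$.

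On $A=\{\tau\le J+1\}$ we have $\max_j|E[\zeta-\xi'\mid\mathcal H_j]|>a$. Doob's inequality gives $P(A)\le e^2/a^2$. Since $\zeta-g=1_A(\zeta-E[\zeta\mid\mathcal H_\tau])$,
$$\|\zeta-g\|\le\|\zeta1_A\|\le a\sqrt{P(A)}+e\le2e.\qquad\square$$

**Lemma A.2.** *Under Assumption 2, any $\mathcal H_j$-measurable variables $\zeta_j(b)$ satisfy*
$$P\{\max_j\zeta_j(B_j)>x\}\ge\epsilon_0\,P\{\max_{j,b}\zeta_j(b)>x\}.$$
*Consequently $\Xi(\xi):=|\xi|\vee\max_{j,b}|E[\xi\mid\mathcal H_j,B_j=b]|$ satisfies $\|\Xi(\xi)\|^2\le5\|\xi\|^2/\epsilon_0$.*

*Proof.* Let $\tau$ be the first $j$ with $\max_b\zeta_j(b)>x$. Since $\{\tau=j\}\in\mathcal H_j$, we have $P\{\tau=j,\ \zeta_j(B_j)>x\}\ge\epsilon_0P(\tau=j)$. Sum over $j$. For the second claim, integrate the tail bound and apply Doob's $L_2$ inequality. $\square$

**Lemma A.3 (Floors).** *Under Assumptions 1 and 2, fix the training sample and $P\in\mathcal P$. Then $F\le\min(\hat\phi,\underline Q_0^{\hat w})$, and*
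$$E[(\hat\phi-x)1\{F<x\}]\ge0\qquad\text{for all }x\le\underline Q_0^{\hat w}.$$

*Proof.* Backward induction in (4) gives $E[S_{\hat w}\mid\mathcal H_{j+1}]\ge\underline Q_j^{\hat w}(B_j)$. Later augmentation terms have conditional mean zero, so
$$E[\hat\phi\mid\mathcal H_{j+1}]\ge\underline Q_j^{\hat w}(B_j)-\hat M_j(B_j).\tag{10}$$
Taking $j=J$ gives $\hat\phi\ge F$. The term $j=0$ in the definition of $F$ gives $F\le\underline Q_0^{\hat w}$.

Let $\tau$ be the first $j$ with $\min_b\{\underline Q_j^{\hat w}(b)-\hat M_j(b)\}<x$. Then $\tau\ge1$ and $\{\tau=j\}\in\mathcal H_j$. On this event, (10) at index $j-1$ gives $E[\hat\phi\mid\mathcal H_j]\ge x$. Sum over $j$. $\square$

**Lemma A.4.**

1. *The objective in (5) is concave in $\log a$, with derivative $r-va/\varphi(z_a)$. In particular, $\Gamma_\alpha(v,r)=vz_\alpha$ if and only if $r\le\lambda_\alpha v$.*
2. *$\Gamma$ and $\Delta$ are jointly continuous in their arguments and homogeneous of degree one in $(v,r)$. For fixed $\alpha<\omega$, $\Delta_{\alpha,\omega}$ is nondecreasing and Lipschitz in $(v,r)$, and lies between two positive multiples of $v+r$.*
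3. *$\Delta_{\alpha,\omega}(v,r)+vz_\omega\ge\Gamma_\alpha(v,r)-r\log(1/\omega)$.*

*Proof.* The map $x\mapsto\Phi^{-1}(e^x)$ is the inverse of the increasing concave function $\log\Phi$, so it is convex. Differentiation gives part 1.

On the segment $v+r=1$, $\Gamma_\alpha$ is finite, convex and lower semicontinuous, hence continuous. For $\alpha'<\alpha$,
$$0\le\Gamma_{\alpha'}-\Gamma_\alpha\le v(z_{\alpha'}-z_\alpha)+r\log(\alpha/\alpha'),$$
which gives joint continuity. The function $\Delta$ is a maximum over a compact interval of linear functions with bounded nonnegative coefficients. The two endpoints give its lower bound.

For part 3, the objective in (5) at any $a>\omega$ exceeds its value at $\omega$ by at most $r\log(1/\omega)$. $\square$

## Appendix B. Proof of Proposition 1

Unbiasedness follows from $\hat w\in\mathcal W$ and the zero mean of the augmentation. Given the training sample, the differences $\hat\phi_i-\phi_i^\circ$ are independent and centered, with variance $o_P(\sigma_\circ^2)$. Their sum and their Euclidean norm are therefore $o_P(\sqrt n\sigma_\circ)$. The Lindeberg condition gives the central limit theorem for $\sum_i(\phi_i^\circ-\psi)$. It also gives $\sum_i(\phi_i^\circ-\psi)^2/(n\sigma_\circ^2)\to1$ in probability. Part 1 follows.

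For part 2, let $\mathcal N=\{\Pi S_u:u\in\mathcal V^\perp\}$. This space is finite dimensional, so a minimizer $w^*$ exists, and $\xi=\Pi S_{w^*}$ lies in $\mathcal T\cap\mathcal N^\perp$.

By Lemma A.1, the bounded elements form a dense subspace of $\mathcal T$. They are then also dense in $\mathcal T\cap\mathcal N^\perp$, which is closed and has finite codimension. For bounded $g\in\mathcal T\cap\mathcal N^\perp$ and small $t$, the law $(1+tg)P$ belongs to $\mathcal M$, and $\psi$ has derivative $E[g\xi]$ along this path.

Thus $\xi$ is a gradient lying in the closure of a linear tangent set. By the convolution theorem (van der Vaart, 1998, Theorem 25.20), the limit law of every regular estimator has $N(0,\|\xi\|^2)$ as a convolution factor. $\square$

## Appendix C. Proof of Theorem 2

We use the mean central limit theorem of Goldstein (2010). If $\xi_i$ are independent and centered, with total variance $v^2>0$, then the Wasserstein-1 distance between $\sum_i\xi_i$ and $N(0,v^2)$ is at most $v^{-2}\sum_iE|\xi_i|^3$.

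**Lemma C.1.** *Let $(U_i,F_i)$ be independent copies of $(U,F)$, with $E|U|<\infty$. Suppose that, for a constant $f_0$, we have $F\le\min(U,f_0)$ and $E[(U-x)1\{F<x\}]\ge0$ for all $x\le f_0$. Define $\hat v,\hat r,D$ as in Section 3.2, with $U$ in place of $\hat\phi$. If $K\ge7$, $n\ge6K$ and $1/K\le\alpha_0\le1-1/K$, then*
$$P\Big\{n(\bar U-EU)>\Gamma_{\alpha_0}(\hat v,\hat r)+\frac{\hat v+\hat r}K+10K^3D\Big\}\le\alpha_0+\frac5K.$$

*Proof.* **Clipping.** Let $x_-$ and $f$ be the smallest $K/n$-quantiles of $U$ and $F$. Thus
$$P(U<x_-)\le K/n\le P(U\le x_-),$$
and likewise for $F$ and $f$. Define $x_+$ symmetrically for the upper tail of $U$. Then $f\le x_-\le x_+$ and $f\le f_0$.

Let $V$ be $U$ clipped to $[x_-,x_+]$, and set
$$\ell=x_+-x_-,\quad v^2=n\operatorname{Var}V,\quad r=x_--f,\quad u=\frac{v+r}{3K^2},\quad \Sigma=\sum_i(V_i-EV).$$
Call an observation *bad* if $U<x_--u$ or $F<f-u$. Put $m=nP(\text{bad})$, so $m\le2K$.

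Let $U^*=U$ if $F\ge f-u$, and $U^*=f-u$ otherwise. The hypotheses give $EU^*\le EU$ and $U^*\ge f-u$. For an observation that is not bad, $V-U^*\le u1\{U<x_-\}$. For a bad one, $V-U^*\le\ell+r+u$. Therefore
$$n(EV-EU)\le Ku+m(\ell+r+u)\le mr+\frac{v+r}K+2K\ell.\tag{11}$$

**Sample and population quantities.** Let $\hat v_V^2=\sum_i(V_i-\bar V)^2$. Each of the following events fails with probability at most $1/K$:

- (a) $U_{(1)}\le x_-$, $U_{(n)}\ge x_+$ and $F_{(1)}\le f$.
- (b) Fewer than $6K$ indices have $U_i\notin[x_-,x_+]$ or $F_i<f$.
- (c) $|\hat v_V-v|\le2K\ell$.
- (d) $\Sigma\le Kv$.

For (a), the failure probability is at most $3e^{-K}$. For (b) and (d), use Chebyshev's inequality. The count in (b) has mean and variance at most $3K$.

Event (c) is certain if $v=0$. Otherwise put $\tilde v^2=\sum_i(V_i-EV)^2$. Then
$$E(\tilde v-v)^2\le\operatorname{Var}(\tilde v^2)/v^2\le\ell^2,\qquad E(\tilde v-\hat v_V)^2\le n\operatorname{Var}\bar V\le\ell^2.$$
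Markov's inequality gives the bound for (c).

On the intersection of these events, $\ell\le D$, $|U_i-V_i|\le D$ and $F_{(1)}\le f\le F_{(6K)}$. Hence
$$\Big|\sum_i(U_i-V_i)\Big|\le6KD,\qquad |\hat v-v|\le(\sqrt{6K}+2K)D\le3KD,\qquad |\hat r-r|\le D.$$
Combining these bounds with (11) gives
$$n(\bar U-EU)\le\Sigma+mr+\frac{\hat v+\hat r}K+9KD.\tag{12}$$

**Samples with a bad observation.** On (a)–(d), a bad observation forces $D>u$, that is, $v+r<3K^2D$. Then $\Sigma+mr\le2K(v+r)\le6K^3D$. Also $|z_a|\le K$ for $a\in[1/K,1-1/K]$, so
$$\Gamma_{\alpha_0}(\hat v,\hat r)\ge-K\hat v\ge-(3K^3+3K^2)D.$$
Since $9K^3+3K^2+9K\le10K^3$, inequality (12) rules out the event in the lemma.

**Samples with no bad observation.** Call this event $A$. We have $P(A)\le e^{-m}$. Put $a=\alpha_0e^m$. If $a>1-1/K$, then $P(A)\le\alpha_0+1/K$, and adding the failure probabilities of (a)–(d) finishes the proof.

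Suppose instead that $a\le1-1/K$. Replace each bad $V_i$ by an independent draw from the law of $V$ given that the observation is not bad. Let $\Sigma'$ be the resulting sum, still centered by $nEV$. It has the law of $\Sigma$ given $A$, and $E|\Sigma'-\Sigma|\le m\ell$.

By Goldstein's bound, the Wasserstein-1 distance from $\Sigma'$ to $N(0,v^2)$ is at most $(m+1)\ell\le3K\ell$. Coupling and Markov's inequality yield
$$P\{A,\ \Sigma>vz_a+3K^2\ell\}\le e^{-m}(a+1/K)\le\alpha_0+1/K.$$
This also holds trivially when $v=0$. On the rest of $A$, and on (a)–(d),
$$\Sigma+mr\le\hat vz_a+m\hat r+(6K^2+2K)D\le\Gamma_{\alpha_0}(\hat v,\hat r)+7K^2D.$$
Again (12) rules out the event in the lemma. The excluded probabilities total at most $\alpha_0+5/K$. $\square$

**Part 1.** Condition on the training sample. By Lemma A.3, we may apply Lemma C.1 with $U=\hat\phi$ and $\alpha_0=\alpha-5/K$.

**Part 2.** From (3),
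$$\underline Q_j^{\hat w}(b)-\hat M_j(b)=E[\hat\phi\mid\mathcal H_j,B_j=b]-\{Q_j^{\hat w}(b)-\underline Q_j^{\hat w}(b)\}.$$
It follows that
$$|F-(\psi-G_{\hat w})|\le\Xi(\hat\phi-\psi).\tag{13}$$
Let $\Xi^*$ be the sample maximum of the right side. Lemma A.2 gives $E\Xi^*\le\sqrt{5n/\epsilon_0}\,\|\hat\phi-\psi\|$.

Since $0\le G_{\hat w}\le2\|S_{\hat w}\|_\infty$, both $\hat r$ and $D$ are at most $4\Xi^*+2\|S_{\hat w}\|_\infty$. Also $E\hat v\le\sqrt n\|\hat\phi-\psi\|$ and $\Gamma_{\alpha_0}(v,r)\le|z_{\alpha_0}|v+r\log(1/\alpha_0)$. Substituting in (6) proves part 2.

**Part 3.** Proposition 1 gives $\hat v=v_n+o_P(v_n)$. Fix $\epsilon>0$, and write $\hat\phi-\psi=\xi'+\xi''$ with
$$\xi'=(\phi_{w_n}-\psi)1\{|\phi_{w_n}-\psi|\le\epsilon v_n\}.$$
Assumptions 3(a) and 4 give $\|\xi''\|=o_P(\sigma_n)$. The map $\Xi$ is subadditive and $\Xi(\xi')\le\epsilon v_n$, so Lemma A.2 gives $\Xi^*\le\epsilon v_n+o_P(v_n)$. Hence $\Xi^*=o_P(v_n)$.

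Write $G=G_{w_n}$ and $b_n=\|S_{\hat w}-S_{w_n}\|_\infty$. Then $|G_{\hat w}-G|\le2b_n$, and (13) gives
$$|\hat r-G_{(n)}|\le2\Xi^*+2b_n,\qquad D\le4\Xi^*+4b_n+G_{(n)}-G_{(n-6K+1)}.\tag{14}$$
By Assumption 3(b), any fixed number of the largest $G_i$ equal $r_n+o_P(s_n)$. Thus $\hat r=r_n+o_P(s_n)$, and $K^3D=o_P(s_n)$ for each fixed $K$. Because $K^3D$ increases with $K$, a diagonal argument extends this to every sufficiently slowly growing $K$.

Lemma A.4(2) now gives (7). The same argument allows the level to vary within a compact subset of $(0,1)$. $\square$

## Appendix D. Proofs of Theorem 3 and Corollary 4

### D.1 The lower bound

We build a convex set of laws that are hard to distinguish from $P=P_n$. Convex duality, in the spirit of Donoho (1994), then selects one that satisfies the mean model exactly.

By Lemma A.4, choose $\alpha<\alpha'<\omega'<\omega$ such that $\Delta_{\alpha',\omega'}\ge(1-\epsilon/2)\Delta_{\alpha,\omega}$ for all $(v,r)$. Define
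$$h(m)=z_{\alpha'e^m}-z_{\omega'},\qquad 0\le m\le\bar m:=\log(\omega'/\alpha').$$
This function is nonnegative and concave, and $\Delta_{\alpha',\omega'}(v,r)=\max_m\{vh(m)+rm\}$.

For $0<\delta<1/2$, let $\mathcal C_n(\delta)$ consist of the laws $P'\in\mathcal P$ for which some function $k$ and some $m\in[0,\bar m]$ satisfy
$$P'\ge(1-k)P,\qquad |k|\le\delta,\qquad nE_Pk\le m,\qquad \sqrt n\|k\|\le h(m)+\delta.$$
Concavity of $h$ makes $\mathcal C_n(\delta)$ convex.

**Step 1: these laws are hard to distinguish from $P$.** We claim that, for some $\delta$ and all large $n$, every test $\chi\in[0,1]$ based on the $n+n_0$ records satisfies
$$E_P\chi\ge\omega'\quad\Longrightarrow\quad E_{P'}\chi\ge(\alpha+\alpha')/2\ \text{ for all }P'\in\mathcal C_n(\delta).\tag{15}$$
If not, there are counterexamples with $n\to\infty$ and $\delta\to0$. Comparing total masses shows that $E_Pk\ge0$. Along a subsequence,
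$$m\to m_0,\qquad nE_Pk\to m_1\le m_0,\qquad \sqrt n\|k\|\to h_0\le h(m_0).$$

Let $\Lambda=\prod_i(1-k_i)$, with the product over all $n+n_0$ records. Then
$$\log\Lambda=-\sum_ik_i-\{\tfrac12+O(\delta)\}\sum_ik_i^2.$$
The sum of squares has mean tending to $h_0^2$ and variance $O(\delta^2)$. Lindeberg's theorem therefore gives
$$\Lambda\xrightarrow{d}\Lambda_\infty=\exp(-m_1+h_0N-h_0^2/2)$$
under $P$, with $N$ standard normal.

For any $c>0$,
$$E_{P'}\chi\ge E_P[\chi\Lambda]\ge c\omega'-E_P(c-\Lambda)^+.$$
Take $c$ to be the $\omega'$-quantile of $\Lambda_\infty$. The right side converges to $e^{-m_1}\Phi(-z_{\omega'}-h_0)$, including when $h_0=0$. This is at least $e^{-m_0}\Phi(-z_{\alpha'e^{m_0}})=\alpha'$, a contradiction. Fix $\delta$ as in (15), and write $\mathcal C_n=\mathcal C_n(\delta)$.

**Step 2: these laws lower every weighted mean.** We show that, for every sequence $w_n\in\mathcal W$,
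$$\sup_{P'\in\mathcal C_n}n\,w_n^\top\{\mu(P)-\mu(P')\}\ge\Delta_{\alpha',\omega'}(v_n,r_n)-o(s_n).\tag{16}$$
Let $m$ maximize $v_nh(m)+r_nm$, and write $h=h(m)$. Assumption 3(a) and Lemma A.1 give $g\in\mathcal T$ with $\sup|g|=o(v_n)$ and $\|g-\Pi S_{w_n}\|=o(\sigma_n)$. In particular, $E[gS_{w_n}]=\sigma_n^2(1+o(1))$.

Fix $\epsilon'>0$. Let $A$ be the event that
$$Q_j^{w_n}(B_j)-\underline Q_j^{w_n}(B_j)>r_n-\epsilon's_n$$
for some $j\ge0$. Assumption 3(b) and Lemma A.2 give $nP(A)\to\infty$.

Define $P^\dagger\in\mathcal P$ as follows. It follows $P$ up to and including the first such assignment $B_j$. From then on, it randomizes as the design requires and chooses $O_j,O_{j+1},\dots$ to attain the infima in (4), with total error at most $\epsilon's_n$. Then
$$P^\dagger\ge1_{A^c}P,\qquad E_PS_{w_n}-E_{P^\dagger}S_{w_n}\ge P(A)(r_n-2\epsilon's_n).$$

Put $\lambda=m/\{nP(A)\}$, which tends to zero, and set
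$$P'=(1-hg/v_n)P+\lambda(P^\dagger-P),\qquad k=hg/v_n+\lambda1_A.$$
The measure $P'$ has mass one and satisfies the design constraints. Moreover,
$$P'\ge(1-k)P,\qquad \sup|k|\to0,\qquad nE_Pk=m,\qquad \sqrt n\|k\|\le h+o(1)+\sqrt{m\lambda}.$$
So $P'\in\mathcal C_n$ for large $n$. Finally,
$$n(E_PS_{w_n}-E_{P'}S_{w_n})\ge hv_n(1+o(1))+m(r_n-2\epsilon's_n).$$
Since $\epsilon'$ was arbitrary, (16) follows.

**Step 3: a relative interior point.** We show that $\frac12\mathbf 1$ lies in the relative interior of $\mu(\mathcal P)$. Take any $P_1\in\mathcal P$. Generate a record from its conditional distributions, but replace each outcome $Y$ by $1-Y$ with probability $1/2$ as soon as it is drawn. Call the resulting law $P_2$.

Under $P_2$, every outcome has conditional mean $1/2$. The weights in (1) have mean one, so $\mu(P_2)=\frac12\mathbf 1$. Also $P_2\ge2^{-T}P_1$, which gives
$$P_2=2^{-T}P_1+(1-2^{-T})P_3$$
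for some $P_3\in\mathcal P$. Every segment in $\mu(\mathcal P)$ ending at $\frac12\mathbf 1$ can therefore be prolonged beyond it. This characterizes the relative interior (Rockafellar, 1970, Theorem 6.4).

Let $\mathcal K=\mu(P)-\mu(\mathcal C_n)$ and $\mathcal K_0=\mu(P)-\mu(\mathcal P)$. Taking $k$ equal to a small constant $t>0$ shows that $t\mathcal K_0\subseteq\mathcal K\subseteq\mathcal K_0$. These sets have the same affine hull, because $0\in\mathcal K_0$. Thus $t\{\mu(P)-\frac12\mathbf 1\}$ lies both in $\mathcal V$ and in the relative interior of $\mathcal K$.

**Step 4: duality.** When the relative interiors of two convex sets meet, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained (Rockafellar, 1970, Corollary 16.4.1). Hence
$$\sup_{x\in\mathcal K\cap\mathcal V}w_0^\top x=\min_{w\in\mathcal W}\ \sup_{x\in\mathcal K}w^\top x.$$
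Apply (16) to a sequence of minimizers. For large $n$, we obtain $P'\in\mathcal C_n\cap\mathcal M$ with
$$n\{\psi(P)-\psi(P')\}\ge(1-\epsilon)\Delta_{\alpha,\omega}(v_n,r_n)\ge(1-\epsilon)\Delta_n^*.$$
The event in Theorem 3(1) implies $L_n'>\psi(P')$, so its $P'$-probability is at most $\alpha+o(1)$. By (15), its $P$-probability is eventually less than $\omega'<\omega$. $\square$

### D.2 Attainment

The minimum of $\sigma(w)$ is attained and is positive by Assumption 3, so $\Delta_n^*>0$. Let $a^*$ maximize the objective in (5) at $(v_n,r_n)$. Put $\tilde a=\max(a^*,\omega)$ and $\vartheta=\omega/\tilde a$.

With probability $\vartheta$, independently of the data, let $\tilde L$ be (6) at level $\alpha/\vartheta\in[\alpha,\alpha/\omega]$. Otherwise let $\tilde L=-\infty$. Coverage follows from Theorem 2(1). By Lemma A.4(1), $\vartheta=1$ when $r_n/v_n\le\omega/\varphi(z_\omega)$.

At $(v_n,r_n)$ we have
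$$\Gamma_{\alpha/\vartheta}=\Delta_{\alpha,\omega}+v_nz_{\tilde a}.$$
This is immediate if $a^*\le\omega$. If $a^*>\omega$, concavity gives $\Delta_{\alpha,\omega}=r_n\log(\omega/\alpha)$. Also $\alpha\le\alpha/\vartheta<a^*$, so $a^*$ remains the maximizer for $\Gamma_{\alpha/\vartheta}$, and the identity follows.

By (7), the probability in Theorem 3(2) is at least
$$\vartheta\,P_n\{n(\hat\psi-\psi)>v_nz_{\tilde a}\}-o(1).$$
Convergence of distribution functions to $\Phi$ is uniform, so Proposition 1 shows that this equals $\vartheta\tilde a-o(1)=\omega-o(1)$. $\square$

### D.3 Proof of Corollary 4

Fix $\omega\in(\alpha,1)$ and $\epsilon\in(0,1)$. Proposition 1 gives
$$\liminf_nP_n\{n(\psi-L_n')<c_n-v_nz_\omega+\epsilon s_n\}\ge\omega.$$
By Theorem 3(1), eventually $c_n-v_nz_\omega+\epsilon s_n\ge(1-\epsilon)\Delta_n^*$. Condition (8) and Lemma A.4(2) give $\Delta_n^*=\Delta_{\alpha,\omega}(v_n,r_n)-o(s_n)$.

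Letting $\epsilon\downarrow0$ and using Lemma A.4(3), we obtain
$$c_n\ge\Gamma_\alpha(v_n,r_n)-r_n\log(1/\omega)-o(s_n).$$
Letting $\omega\uparrow1$ proves part 1.

If $\limsup r_n/v_n\le\lambda_\alpha$, then $s_n=O(v_n)$, and (7) gives the Wald margin. Otherwise $r_n/v_n$ stays above $\lambda_\alpha$ by a fixed amount along a subsequence. There, Lemma A.4 and compactness bound $\{\Gamma_\alpha(v_n,r_n)-z_\alpha v_n\}/s_n$ away from zero. Part 1 then excludes the Wald margin. $\square$

## Appendix E. Proofs of Corollary 5 and Theorem 6

### E.1 Fixed horizon

Assumption 3 holds at a variance minimizer $w^*$, because $\phi_{w^*}$ and $G_{w^*}$ are bounded while $v_n\to\infty$.

On half of the training sample, regress each coordinate of $\mathbf S$ on the data through $B_j$ by nearest neighbors, with random tie-breaking. Let the number of neighbors tend to infinity and be $o(n_0)$. These regressions are uniformly bounded, and they are $L_2$-consistent for every law (Stone, 1977). They give a bounded vector of scores (3) that converges in $L_2$ to the vector of true scores.

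Let $\tilde\Omega$ be its covariance given the first half, and let $\hat\Omega$ be its sample covariance on the second half. Then $\hat\Omega-\tilde\Omega=O_P(n_0^{-1/2})$. Choose
$$\hat w=\arg\min_{w\in\mathcal W}\ w^\top(\hat\Omega+n_0^{-1/4}I)w,$$
and combine the coordinate regressions with these weights. Comparison with $w^*$ gives, with probability tending to one,
$$\|\hat\phi-\psi\|^2+\tfrac12n_0^{-1/4}|\hat w|^2\le\sigma_*^2+o_P(1).$$
By the orthogonality in Appendix B, the first term equals $\sigma_*^2+\|\hat\phi-\phi_{w^*}\|^2$. Hence $\|\hat\phi-\phi_{w^*}\|=o_P(1)$ and $|\hat w|=o_P(n^{1/16})$. This proves Assumption 4.

Scores and floors are $O(|\hat w|)$, so $K^3D=o_P(n^{3/7+1/16})=o_P(\sqrt n)$. Since $r_n=O(1)$, Proposition 1 and Theorem 2 give the corollary. $\square$

### E.2 The balanced design

**Assumption 3.** For any $w\in\mathcal W$, write $S_w=\sum_tc_tY_{t+1}$. The coefficient $c_t$ depends only on $A_t$ and the slow assignments made so far. With $\varepsilon_t=Y_{t+1}-y(Z_1,A_t)$, condition (9) gives
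$$\phi_w-\psi=\sum_tc_t\varepsilon_t+c_R(Z_1)(R-\varrho_{Z_1})\tag{17}$$
for some function $c_R$.

In time order, the terms of (17) are martingale differences. Every possible value of $(Z_1,Z_2,A_t)$ has probability bounded away from zero. So each term has a deterministic bound whose square is at most a fixed multiple of its variance. By Azuma's inequality, $(\phi_w-\psi)/\sigma(w)$ and the maximum of its absolute partial sums are sub-Gaussian, uniformly in $w$ and $T$. This gives 3(a), since $\sigma(w)>0$ by the next paragraph. Past outcomes cancel in $Q_j^w-\underline Q_j^w$, so $G_w$ is a function of $(Z_1,Z_2)$ alone. It attains its maximum with probability bounded away from zero, which gives 3(b).

**Variance.** Changing the function $y$ while keeping $\varrho$ produces another law in the model. Since $S_w$ is unbiased under all these laws, linearity in $y$ gives $\sum_tE[c_te_t]=2$. By (17) and the Cauchy–Schwarz inequality,
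$$\sigma^2(w)\ge\varsigma^2\sum_tEc_t^2\ge4\varsigma^2/T.$$
Equality holds for $w_0$, where $c_t=2e_t/T$ and $c_R=0$.

**Exposure.** Choose a sign $z$ with $z\beta_0=|\beta_0|$. In the arm $Z_1=z$, change every outcome to $1\{e_t=-1\}$. The new law is in the model, and $\beta_1$ falls by $r^*/2$. The other arm is unchanged, and conditional means of $S_w$ do not depend on baseline data. Thus the conditional mean of $S_w$ in arm $z$ falls by $r^*$. It follows that $G_w\ge r^*$ for all $w\in\mathcal W$.

For $w_0$, once $Z_1$ is set, each future time contributes $(1+\beta_1+\beta_0Z_1)/T$ to $Q_j^{w_0}-\underline Q_j^{w_0}$. The current time contributes at most $2/T$. At $j=0$ the difference is $1+\beta_1$. Therefore
$$r^*\le G_{w_0}\le r^*+2/T.$$
Since $1/T=o(v_n)$, condition (8) holds for $w_n=w_0$.

**Assumption 4 and the choice of $K$.** The error of each pooled mean is a martingale sum with variance at most $n_0T$, divided by a count equal to $n_0T\{1/4+o_P(1)\}$. Hence $\max|\hat y-y|=O_P((n_0T)^{-1/2})$.

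The difference $\hat\phi-\phi_{w_0}$ consists of one slow term of order $\max|\hat y-y|$ and $T$ fast terms of order $\max|\hat y-y|/T$. So $\|\hat\phi-\phi_{w_0}\|_\infty=o_P(\sigma_n)$, which gives Assumption 4. The sub-Gaussian bound and (14) give $D=O_P(\sigma_n\sqrt{\log n})$, and therefore $K^3D=o_P(v_n)$.

Finally,
$$\frac{r_n}{v_n}=\frac{r^*}{2\varsigma}\sqrt{\frac Tn}+o(1).$$
Theorem 6 now follows from Theorem 2 and Corollary 4. $\square$

### E.3 The comparison with Gaffke's limit

For scores $U_i=\phi_{w_0}(O^{(i)})\ge-1$, where $O^{(i)}$ is the $i$th record, Gaffke's limit is the conditional $\alpha$-quantile of
$$\frac{-\mathcal E_0+\sum_{i=1}^n\mathcal E_iU_i}{\sum_{i=0}^n\mathcal E_i}=\bar U+\frac{\sum_{i=1}^n(\mathcal E_i-1)(U_i-\bar U)-\mathcal E_0(1+\bar U)}{\sum_{i=0}^n\mathcal E_i},$$
where the $\mathcal E_i$ are independent unit exponentials.

For fair binary outcomes, $\bar U\to0$ and $\max_i|U_i-\bar U|=o_P(v_n)$, with $v_n=\sqrt{n/T}$. By the conditional Lindeberg theorem, $n/v_n$ times the last fraction converges to $N-\sqrt\kappa\,\mathcal E$. This gives the limiting margin stated in Section 5.2.

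For $\kappa>0$, $m\ge0$ and any $c$,
$$P(N+\sqrt\kappa\,\mathcal E>c)>e^{-m}\{1-\Phi(c-m\sqrt\kappa)\}.$$
Take $c=\Gamma_\alpha(1,\sqrt\kappa)$ and $m=\log(a^*/\alpha)$, where $a^*$ is the maximizer in (5). The right side then equals $\alpha$, so Gaffke's limiting margin is strictly larger than $\Gamma_\alpha(1,\sqrt\kappa)$. $\square$
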